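\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hb}{h_{\mathrm b}}

\title{\textbf{Loss and Revival of Ordering Information\\ in Long-Range Swap Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
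Let $W_t$ be the left-to-right order of $n$ particles of distinct species that
start on fixed sites and move by long-range swaps. Lee proved that
$I(t)=I(W_0;W_t)$ is nonincreasing when $n=2$ and asked whether this holds for
all $n$ and all priors. We show that it fails for every $n\ge100$. With enough
particles and a suitable prior, even on consecutive sites, the order can lose
almost all of the initial information and regain almost all of it an
arbitrarily short time later, any prescribed number of times. We also determine
how deep such a loss can be. For two equiprobable initial words,
$I(s)\ge c/(1+s)$, with $c$ independent of $n$, the sites and the words.
Conversely, for any $0<s<t$ there is such a system, on two blocks of sites, with
$I(s)\le1/(2s)$ and $I(t)$ arbitrarily close to $\log2$. For two equiprobable
words and fixed $n$, the largest factor by which the information can grow lies
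between constant multiples of $n/\log n$ and $n^3$.
\end{abstract}

\section{Introduction}

In the long-range swap process on $\Z$, a particle whose clock rings trades
places with the nearest weaker particle or vacancy on its right. Take $n$
particles of the distinct species $1$ (weakest) to $n$ (strongest), put them on
fixed sites in a random order $W_0$, and let $W_t$ be their order at time $t$.
The \emph{ordering information}
\[
 I(t)=I(W_0;W_t),
\]
measured in nats, was introduced by Lee~\cite{Lee}. It starts at $H(W_0)$ and,
unless $W_0$ is deterministic, is asymptotic to a positive multiple of $1/t$.
Can information that has left the word return to it? How small can $I(t)$ be at
a given time if the number of particles is unrestricted?

The first question is the monotonicity problem of \cite[Section~7]{Lee}, which
asks whether $I$ is nonincreasing for all $n\ge3$, all initial sites and all
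priors. The data-processing inequality does not decide it, because the word
omits the vacancies and is not a Markov process. The second question is not
answered by the long-time expansion, whose remainder is not known to be uniform
in $n$ \cite[Remark~4.9]{Lee}. The two answers turn out to fit together.

\subsection{Main results}

All results concern distinct species and rate-one clocks. The letters $c$ and
$C$ in estimates denote positive absolute constants.

\paragraph{A lower bound for every number of particles.}
Start the process from two configurations with different words. At every time
$t$, the two laws of $W_t$ are at total variation distance at least
$c/\sqrt{1+t}$ (Theorem~\ref{thm:floor}). Up to a constant factor, no system
therefore confuses two words faster than a pair of adjacent particles does. For
fixed sites and any prior $\rho$ on the words,
\[
 I(t)\ge\frac{c}{1+t}\Bigl(1-\sum_\nu\rho_\nu^2\Bigr).
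\]

\paragraph{Revival from the lower bound.}
Given any $0<s<t$ and $\varepsilon>0$, there are initial sites, forming two
blocks, and two equiprobable words with
\[
 I(s)\le\frac1{2s},\qquad I(t)\ge\log2-\varepsilon
\]
(Theorem~\ref{thm:sharp}). For $s\ge1$ the information can thus be of the
smallest possible order at time $s$ and almost complete at any chosen later
time. Over all $n$, all sites and all equiprobable pairs, the supremum of
$I(t)/I(s)$ is of exact order $s$, whatever the value of $t>s$
(Corollary~\ref{cor:order}).

\paragraph{Repeated revivals on consecutive sites.}
No initial gap is needed for a revival. Given $q\ge2$ and $\varepsilon>0$, there
are $q$ equiprobable words on consecutive sites for which $I$ rises from below
$\varepsilon$ to above $\log q-\varepsilon$ within a time $\varepsilon$, as many
times as one prescribes (Theorem~\ref{thm:consecutive}). In this result and the
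previous one, $n$ depends on the parameters and is very large.

\paragraph{A fixed number of particles.}
An explicit pair of words on two blocks of $50$ sites already violates
monotonicity, and so monotonicity fails for every $n\ge100$. For equiprobable
pairs with $n$ particles, the supremum of $I(t)/I(s)$ over $s<t$ lies between
$cn/\log n$ and $Cn^3$ (Theorem~\ref{thm:fixed}).

\subsection{Relation to existing work}

The dynamics was defined in \cite{LeeModel}. From \cite{Lee} we take the
ordering channel, the Poisson coordinates (Theorem~3.1 there) and, in
Section~\ref{sec:fixed}, the likelihood expansion that leads to a Gaussian
ranking experiment. That paper proves monotonicity for two particles
(Proposition~5.3) and reports numerical evidence for three. It also observes
that information about an initial \emph{gap} can increase from zero. In our
examples the occupied sites are deterministic and the input is the word itself,
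as the monotonicity problem requires.

Revivals of distinguishability under partial observation are a familiar sign of
non-Markovian behaviour; see Breuer, Laine and Piilo~\cite{BLP} and Buscemi et
al.~\cite{Buscemi}. Here the dynamics and the observation are prescribed, and
only the initial data can be chosen. For rankings of independently perturbed
times, Alsolami and Fukai~\cite{AF} found that the probability of an individual
wrong ranking need not be monotone in the noise. Their phenomenon concerns
entries of the channel rather than its mutual information.

Several tools are classical. Our insertion procedure extends the encoding of
permutations by inversion tables. The concentration of Poisson maxima goes back
to Anderson~\cite{Anderson}. The lower bound uses the discrete
Pr\'ekopa--Leindler inequality of Klartag and Lehec~\cite{KL} and a
one-dimensional Cheeger estimate of the kind treated by Bobkov and
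Houdr\'e~\cite{BH}. Section~\ref{sec:consecutive} uses the usual second-moment
bound for a mixture, and Section~\ref{sec:fixed} uses the Mann--Whitney
statistic~\cite{MW}. The steps specific to this model are the list of linear
tests that can be read from the word (Lemma~\ref{lem:list}), the coupling that
adds a vacancy (Lemma~\ref{lem:vacancy}), and the constructions.

\subsection{Organization of the paper}

Section~\ref{sec:model} describes the word by successive insertions.
Section~\ref{sec:floor} proves the lower bound, and Section~\ref{sec:sharp}
shows that a complete revival can start from it.
Section~\ref{sec:consecutive} treats consecutive sites, and
Section~\ref{sec:fixed} treats fixed $n$. Section~\ref{sec:discussion} lists
what remains open.

\section{The particle model and the insertion procedure}\label{sec:model}

A configuration is a vector $r\in\Z^n$ with distinct entries, where $r_i$ is the
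site of species $i$. At rate one, independently for each $i$, particle $i$ is
exchanged with the content of the first site to its right that is vacant or
holds a species less than $i$. The compressed coordinates are
\[
 T_i(r)=r_i-\#\{j>i:r_j<r_i\}.
\]
By \cite[Theorem~3.1]{Lee}, $T$ is a bijection from the configurations onto
$\Z^n$, and
\[
 T(r(t))=T(r(0))+N(t),
\]
where $N_1,\dots,N_n$ are independent rate-one Poisson processes. Let $w(z)$ be
the word of $T^{-1}(z)$, and let $K_t(m)$ be the law of $w(m+N(t))$. Adding the
same integer to all coordinates of $z$ does not change $w(z)$. We write
$\one_A$ for the indicator vector of a set $A$ of species, and
\[
 f_t(k)=e^{-t}t^k/k!\quad(k\ge0),\qquad f_t(k)=0\quad(k<0),\qquad
 p(t)=\max_kf_t(k).
\]

\begin{lemma}[Insertion]\label{lem:insert}
Start from the empty lattice. For $i=1,\dots,n$ in turn, move the contents of
all sites $\ge z_i$ one step to the right and put particle $i$ at $z_i$. The
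result is $T^{-1}(z)$. Moreover:
\begin{enumerate}
\item[(a)] If $0\le z_i\le i-1$ for all $i$, the occupied sites are
$0,\dots,n-1$.
\item[(b)] For $i<j$, let $c_{ij}(z)$ count the species $l$ with $i<l<j$ that
precede $j$ in $w(z)$. Then $i$ precedes $j$ if and only if
$z_j-z_i>c_{ij}(z)$.
\item[(c)] Call $z_i-i+1$ the \emph{height} of species $i$. After $k$ insertions
the rightmost occupied site is $k-1$ plus the largest height among the species
$1,\dots,k$. Of these species, the last in $w(z)$ is the strongest one of
maximal height.
\end{enumerate}
\end{lemma}

\begin{proof}
An insertion preserves the order of the particles already present. It moves such
a particle exactly when the new particle lands on its left. Hence the final
configuration $r$ satisfies $T(r)=z$. Part (a) follows by induction.

For (b), let $c'$ count the species $l\in(i,j)$ that precede $i$, and look at the
lattice just after step $j$. If $i$ precedes $j$, then $i$ is at $z_i+c'$ and at
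least $c_{ij}-c'$ particles separate it from $j$. Thus $z_j>z_i+c_{ij}$. If $j$
precedes $i$, then $i$ is at $z_i+c'+1$ and at least $c'-c_{ij}$ particles
separate them. Thus $z_j\le z_i+c_{ij}$.

For (c), the rightmost occupied site $y_k$ after step $k$ satisfies
$y_k=\max(y_{k-1}+1,z_k)$, and particle $k$ occupies it exactly when
$z_k\ge y_{k-1}+1$. Induction gives both statements.
\end{proof}

We use two elementary information bounds. Let $\hb$ be the binary entropy.

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item[(a)] Let $U$ take $q$ values. If, given each value of $U$, the laws of $X$
and $X'$ are within total variation $\delta\le1/2$, then
$|I(U;X)-I(U;X')|\le\hb(\delta)+\delta\log q$.
\item[(b)] If $M$ is uniform on $\{m,m'\}\subset\Z^n$ and independent of the
clocks, then
\[
 I(M;M+N(t))\le\frac12\sum_{i=1}^n\sum_{j=1}^{|m_i'-m_i|}\log\Bigl(1+\frac jt\Bigr)
 \le\frac{\|m'-m\|_2^2}{2t}.
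\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Couple the outputs so that $B=\one\{X\ne X'\}$ has mean at most $\delta$.
Then $H(U\mid X)\le H(B)+H(U\mid X,B)\le\hb(\delta)+\delta\log q+H(U\mid X')$,
and the roles of $X$ and $X'$ can be exchanged.

(b) The information is at most the mean relative entropy of the two rows with
respect to any fixed law. Use the law of $m\wedge m'+N(t)$. For
$\xi\sim\Pois(t)$ and an integer $d\ge0$, the relative entropy of $d+\xi$ with
respect to $\xi$ is $\sum_{j=1}^d\E\log((\xi+j)/t)$. Apply Jensen's inequality.
\end{proof}

\section{A lower bound for every number of particles}\label{sec:floor}

\begin{theorem}[Uniform lower bound]\label{thm:floor}
For every $n\ge2$, every $t>0$ and all $m,m'\in\Z^n$ with $w(m)\ne w(m')$,
\begin{equation}\label{eq:floorTV}
 \|K_t(m)-K_t(m')\|_{\TV}\ge\frac{p(t)}{300}\ge\frac1{300\sqrt{1+12t}}.
\end{equation}
Consequently, for any fixed initial sites and any prior $\rho$ on the words,
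\begin{equation}\label{eq:floorI}
 I(t)\ge\frac{1-\sum_\nu\rho_\nu^2}{180000\,(1+12t)}.
\end{equation}
\end{theorem}

For two adjacent particles the distance equals $\sum_kf_t(k)^2\le p(t)$
\cite[Section~5]{Lee}, so \eqref{eq:floorTV} is optimal up to the constant. The
difficulty for large $n$ is that the order of two particles depends on all the
intermediate species through $c_{ij}$. We remove this dependence by comparing
pairs in a suitable sequence and stopping at the first disagreement with $w(m)$.

\subsection{Linear tests determined by the word}

A \emph{difference form} is a function $\sigma(z)=z_j-z_i+a$ with $i\ne j$ and
$a\in\Z$.

\begin{lemma}\label{lem:list}
If $w(m)\ne w(m')$, there are difference forms $\sigma_1,\dots,\sigma_M$ with the
following properties.
\begin{enumerate}
\item[(i)] For each $k$, the word $w(z)$ determines whether
$\sigma_1(z),\dots,\sigma_k(z)$ are all nonnegative.
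\item[(ii)] For each $k$, $\sigma_k(m)\ge0$ and $\sigma_k(m')\ne\sigma_k(m)$.
\item[(iii)] For some $k$, $\sigma_k(m')<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta=m'-m$ and call a pair $i<j$ \emph{active} if $\Delta_i\ne\Delta_j$.
List the active pairs so that $j-i$ is nondecreasing. Let $E_k$ be the set of $z$
for which the first $k$ pairs are ordered in $w(z)$ as in $w(m)$, with
$E_0=\Z^n$.

Let $(i,j)$ be the $k$th pair. Take $z,z'\in E_{k-1}$ such that $i$ precedes $j$
in $w(z)$ and $j$ precedes $i$ in $w(z')$. Suppose that $l\in(i,j)$ precedes $j$
in $w(z')$. Then $l$ also precedes $i$ there. At least one of $(i,l)$ and $(l,j)$
is active. That pair comes earlier in the list, so it is ordered in the same way
in $w(z)$ and $w(z')$. In either case $l$ precedes $j$ in $w(z)$. Hence
$c_{ij}(z')\le c_{ij}(z)$, and Lemma~\ref{lem:insert}(b) gives
\[
 z_j'-z_i'\le c_{ij}(z')\le c_{ij}(z)<z_j-z_i.
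\]
On $E_{k-1}$ the order of $i$ and $j$ is therefore decided by comparing $z_j-z_i$
with a fixed threshold. Thus either $E_k=E_{k-1}$, or
$E_k=E_{k-1}\cap\{\sigma\ge0\}$ for a difference form $\sigma$ in the variables
$z_i,z_j$. Discard the steps of the first kind. The remaining forms satisfy (i)
and (ii).

Among the pairs $i<j$ ordered differently in $w(m)$ and $w(m')$, choose one with
$j-i$ minimal. Then $c_{ij}(m)=c_{ij}(m')$, so $m_j-m_i\ne m_j'-m_i'$ by
Lemma~\ref{lem:insert}(b). This pair is active. Hence $m'$ lies outside the last
of the sets $E_k$, which proves (iii).
\end{proof}

\subsection{A boundary estimate}

We use the following discrete Pr\'ekopa--Leindler inequality. If
$F_1,\dots,F_4:\Z^n\to[0,\infty)$ are summable and
\[
 F_1(x)F_2(y)\le F_3\Bigl(\Bigl\lfloor\frac{x+y}2\Bigr\rfloor\Bigr)
 F_4\Bigl(\Bigl\lceil\frac{x+y}2\Bigr\rceil\Bigr)\qquad(x,y\in\Z^n),
\]
with coordinatewise rounding, then $\sum F_1\sum F_2\le\sum F_3\sum F_4$. The
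one-dimensional case is \cite[Theorem~1.4]{KL}. The general case follows by
summing out one coordinate at a time; see also \cite{HKS}.

\begin{lemma}\label{lem:boundary}
Let $S$ be the minimum of finitely many difference forms, and let $N=N(t)$. If
$\frac18\le\PP(S(N)\ge0)\le\frac34$, then $\PP(S(N)=-1)\ge p(t)/144$.
\end{lemma}

\begin{proof}
Write $p=p(t)$ and $G(j)=\PP(S(N)\ge j)$. If $S(x)\ge j-1$ and $S(y)\ge j+1$,
then $S\ge j$ at both rounded midpoints of $x$ and $y$. Indeed, an inequality
$u-v\ge a$ with $a\in\Z$ survives rounding $u$ and $v$ in the same direction.
Since $f_t$ is log-concave, the inequality above gives
$G(j-1)G(j+1)\le G(j)^2$.

Next we bound the variance of $S(N)$. Let $\xi\sim\Pois(t)$. By log-concavity,
$\PP(\xi\le k)/f_t(k)$ is nondecreasing in $k\ge0$ and $\PP(\xi\ge k)/f_t(k)$ is
nonincreasing. Both are at most $1/p$ at the mode. Add to $\xi$ an independent
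uniform variable on $[0,1)$. The sum $X_1$ has distribution function $F$ and
density $f_t(\lfloor x\rfloor)\ge p\min(F(x),1-F(x))$. If $x_0$ is its median
and $\varphi$ is locally Lipschitz, then
\[
 \E|\varphi(X_1)-\varphi(x_0)|\le\int|\varphi'|\min(F,1-F)\le p^{-1}\E|\varphi'(X_1)|.
\]
For Lipschitz $\varphi$, apply this to $(\varphi-\varphi(x_0))^2$ and use
Cauchy--Schwarz to get $\Var\varphi(X_1)\le4p^{-2}\E\varphi'(X_1)^2$. This
Poincar\'e inequality tensorizes. Let $X$ be $N$ plus an independent uniform
point of $[0,1)^n$. Since $|\nabla S|^2=2$ almost everywhere,
$\Var S(X)\le8/p^2$. Also $|S(X)-S(N)|\le1$, so
\[
 \Var S(N)\le(\sqrt8/p+1)^2\le16/p^2.
\]

Put $d=\lfloor16/p\rfloor$. If $G(-d)<7/8$, then the events $S(N)\ge0$ and
$S(N)\le-d-1$ both have probability at least $1/8$. This would force
$\Var S(N)\ge(d+1)^2/16>16/p^2$. Hence $G(-d)\ge7/8$. With $g=G(0)$,
log-concavity now gives
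\[
 G(-1)-g\ge g\Bigl[\Bigl(\frac7{8g}\Bigr)^{1/d}-1\Bigr]\ge\frac gd\log\frac7{8g}.
\]
The concave function $g\log(7/(8g))$ exceeds $1/9$ at $g=1/8$ and at $g=3/4$.
The right side is therefore at least $1/(9d)\ge p/144$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}

\begin{proof}
Let $\Delta=m'-m$ and $Z=m+N(t)$, and take the forms of Lemma~\ref{lem:list}.
The difference $d_k=\sigma_k(z+\Delta)-\sigma_k(z)$ is a nonzero integer that
does not depend on $z$. For $K\le M$ put
\[
 S_K(z)=\min_{k\le K}\min\{\sigma_k(z),\sigma_k(z+\Delta)\},\qquad
 \bar S_K(z)=\min_{k\le K}\max\{\sigma_k(z),\sigma_k(z+\Delta)\},
\]
with $S_0=+\infty$. Then $\bar S_K\ge S_K+1$.

\emph{A monotone statistic.} Say that test $k$ fails at $z$ if $\sigma_k(z)<0$.
Set $\psi(z)=0$ if none of the first $K$ tests fails. Otherwise let $k$ be the
first test that fails, and set $\psi(z)=1$ if $d_k<0$ and $\psi(z)=-1$ if
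$d_k>0$. By Lemma~\ref{lem:list}(i), $\psi$ is a function of the word. When $z$
is replaced by $z+\Delta$, a failing test with $d_k<0$ still fails, and a passing
test with $d_k>0$ still passes. Hence $\psi(z+\Delta)\ge\psi(z)$.

Suppose that $S_K(z)<0\le\bar S_K(z)$. The tests with $d_k<0$ then pass at $z$,
and those with $d_k>0$ pass at $z+\Delta$. Thus $\psi(z)\le0\le\psi(z+\Delta)$,
and the two values are not both zero because $S_K(z)<0$. As $|\psi|\le1$,
\begin{equation}\label{eq:shell}
 2\|K_t(m)-K_t(m')\|_{\TV}\ge\E[\psi(Z+\Delta)-\psi(Z)]
 \ge\PP\bigl(S_K(Z)<0\le\bar S_K(Z)\bigr).
\end{equation}

\emph{Choice of $K$.} Each difference $N_j(t)-N_i(t)$ is symmetric, so
Lemma~\ref{lem:list}(iii) gives $\PP(S_M(Z)\ge0)\le1/2$. Let $K\ge1$ be the least
index for which $g=\PP(S_K(Z)\ge0)\le3/4$. Then $\PP(S_{K-1}(Z)\ge0)>3/4$, and
$\PP(\sigma_K(Z)\ge0)\ge1/2$ by Lemma~\ref{lem:list}(ii). It follows that
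$\PP(\bar S_K(Z)\ge0)\ge1/4$. If $g<1/8$, the right side of \eqref{eq:shell} is
at least $1/8$. If $g\ge1/8$, it is at least $\PP(S_K(Z)=-1)\ge p(t)/144$ by
Lemma~\ref{lem:boundary}. This proves the first inequality in
\eqref{eq:floorTV}.

\emph{Information.} The variable $X_1$ above has variance $t+1/12$ and density at
most $p(t)$. Among such densities the uniform one has the least variance, namely
$1/(12p(t)^2)$. Hence $p(t)^2\ge1/(1+12t)$. Let $P_\nu$ be the law of $W_t$ given
$W_0=\nu$, and let $\mu$ be the output law. Pinsker's inequality and the triangle
inequality give
\[
 I(t)\ge2\sum_\nu\rho_\nu\|P_\nu-\mu\|_{\TV}^2
 \ge\frac12\sum_{\nu,\nu'}\rho_\nu\rho_{\nu'}\|P_\nu-P_{\nu'}\|_{\TV}^2,
\]
and \eqref{eq:floorI} follows.
\end{proof}

\section{Revival from the lower bound}\label{sec:sharp}

\begin{theorem}[Revival at prescribed times]\label{thm:sharp}
For all $0<s<t$ and $\varepsilon>0$ there are $n$, initial sites forming two
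blocks of consecutive integers, and two equiprobable initial words such that
\[
 I(s)\le\frac1{2s},\qquad I(t)\ge\log2-\varepsilon.
\]
\end{theorem}

Together with \eqref{eq:floorI} and the bound $I(t)\le\log2$, this identifies the
best possible substitute for monotonicity that is uniform in $n$.

\begin{corollary}\label{cor:order}
Let $1\le s<t$. The supremum of $I(t)/I(s)$ over all $n$, all initial sites and
all pairs of distinct equiprobable words lies between $cs$ and $Cs$.
\end{corollary}

The construction rests on one observation. Moving the weakest particle of a block
from its front to its back lowers every other compressed coordinate of the block
by one. Seen from inside the block, this is the same as changing a single
coordinate. Seen from a second block, it is a translation of the whole first
block. The second block detects the translation when the two meet, and the next
lemma lets us prescribe when that happens. Let $M_k(t)$ denote the maximum of
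$k$ independent rate-one Poisson processes at time $t$.

\begin{lemma}[Poisson maxima]\label{lem:max}
Fix $0<s<t$ and an integer $D\ge0$, and put
$k_\ell=\lceil\sqrt\ell/f_t(\ell)\rceil$. As $\ell\to\infty$,
\[
 \PP(M_{k_\ell}(t)=\ell)\to1,\qquad\PP(M_{k_\ell}(s)\ge\ell-D)\to0.
\]
\end{lemma}

\begin{proof}
We have $\PP(M_{k_\ell}(t)<\ell)\le(1-f_t(\ell))^{k_\ell}\le e^{-\sqrt\ell}$. Far
enough out, a Poisson tail is at most twice its first term. For large $\ell$,
union bounds therefore give
\[
 \PP(M_{k_\ell}(t)>\ell)\le\frac{4t\sqrt\ell}{\ell+1},\qquad
 \PP(M_{k_\ell}(s)\ge\ell-D)\le4\sqrt\ell\,e^{t-s}(\ell/s)^D(s/t)^\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $k=k_\ell$ and $n=2k+1$, and let $\theta$ be uniform on $\{0,1\}$. Define the
initial coordinates by
\[
 m_1=0,\qquad m_i=i-1-\theta\quad(2\le i\le k+1),\qquad
 m_i=k+\ell\quad(k+2\le i\le n).
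\]
Call the first $k+1$ species weak and the others strong. The weak species occupy
$0,\dots,k$, in the order $1,2,\dots,k+1$ if $\theta=0$ and $2,\dots,k+1,1$ if
$\theta=1$. The strong species occupy $k+\ell,\dots,2k+\ell-1$ in decreasing
order. The sites are therefore fixed, and $W_0$ is equivalent to $\theta$.

Let $E$ be the event that all weak species precede all strong ones. It occurs
exactly when every strong particle is inserted beyond the last site occupied
after the weak insertions. By Lemma~\ref{lem:insert}(c),
\[
 E=\Bigl\{\max\Bigl(N_1,\ \max_{2\le i\le k+1}N_i-\theta\Bigr)
 <\ell+\min_{i\ge k+2}N_i\Bigr\}.
\]
Let $\ell\to\infty$. At time $t$, with probability tending to one, $N_1<\ell$,
the inner maximum equals $\ell$, and the minimum equals zero. In that case $E$
occurs if and only if $\theta=1$. Lemma~\ref{lem:info}(a) gives $I(t)\to\log2$.

At time $s$, the probability of $E$ tends to one for both values of $\theta$. On
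$E$, the word is the word of the weak coordinates followed by the word of the
strong coordinates. Adding $\theta$ to all weak coordinates preserves their word
and turns them into $(\theta+N_1,1+N_2,\dots,k+N_{k+1})$. The concatenated word
thus depends on $\theta$ only through $\theta+N_1(s)$. By Lemma~\ref{lem:info},
\[
 \limsup_{\ell\to\infty}I(s)\le\tfrac12\log(1+1/s)<\frac1{2s}.\qedhere
\]
\end{proof}

\section{Repeated revivals on consecutive sites}\label{sec:consecutive}

\begin{theorem}[Repeated revivals]\label{thm:consecutive}
Let $q\ge2$ and $\kappa\ge1$ be integers, and let $\varepsilon>0$. There are $n$,
a set of $q$ words, and times $s_1<t_1<\dots<s_\kappa<t_\kappa$ with
$t_j=s_j+\varepsilon$, such that the following holds. If the particles start on
$0,\dots,n-1$ and $W_0$ is uniform on these $q$ words, then
\[
 I(s_j)\le\varepsilon,\qquad I(t_j)\ge\log q-\varepsilon\qquad(1\le j\le\kappa).
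\]
\end{theorem}

The input will again be a relative translation of two large families of
particles. They now touch from the start, so no gap is available to hide the
translation. We show instead that the word cannot count the vacancies that come
to lie between them.

\subsection{Adding a vacancy}

Number each vacancy by the site it occupies before the first insertion in
Lemma~\ref{lem:insert}. Vacancy $x$ then sits at $x$ plus the number of particles
on its left. Let $v_i$ be the number of the first vacancy to the right of
particle $i$. Configurations correspond bijectively to pairs consisting of a word
and an integer vector $v$ that is nondecreasing along the word, and
\[
 z_i=v_i+\#\{j<i:j\text{ precedes }i\}.
\]
Let $R_x(z)=\{i:v_i>x\}$ be the set of species to the right of vacancy $x$, and
define
\[
 \Theta_xz=z+\one_{R_x(z)}.
\]
This map keeps the word and adds one to every $v_i>x$. It is injective,
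$R_x(\Theta_xz)=R_x(z)$, and no $v_i$ equals $x+1$ on its image. For $x\ne x'$,
the function $v\mapsto v-\one\{v>x\}-\one\{v>x'\}$ is strictly increasing on
$\Z\setminus\{x+1,x'+1\}$. Consequently
\begin{equation}\label{eq:inj}
 z\mapsto z-\one_{R_x(z)}-\one_{R_{x'}(z)}\quad
 \text{is injective on }\Theta_x(\Z^n)\cap\Theta_{x'}(\Z^n).
\end{equation}

Fix $m\in\Z^n$, a set $A$ of species and a time $t\ge2$. Write $N=N(t)$ and
$\mathcal V=\Z\cap[t,t+\sqrt t]$. A species is \emph{stray} at $x\in\mathcal V$ if
it lies in the symmetric difference of $A$ and $R_x(m+N)$. Let $G_x$ be the event
that the set $\mathcal S$ of species stray at $x$ satisfies
\begin{equation}\label{eq:good}
 |\mathcal S|\le t^{3/4},\qquad N_i\ge t/2\ \ (i\in\mathcal S),\qquad
 \sum_{i\in\mathcal S}(|N_i-t|+1)\le\tfrac18t\log t.
\end{equation}

\begin{lemma}\label{lem:vacancy}
If $\PP(G_x)\ge1-\eta$ for all $x\in\mathcal V$, where $0\le\eta\le1$, then
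\[
 \|K_t(m)-K_t(m+\one_A)\|_{\TV}\le C(t^{-1/8}+\sqrt\eta).
\]
\end{lemma}

\begin{proof}
Put $F(b)=\prod_if_t(b_i)$, so that $Q(z)=F(z-m-\one_A)$ is the law of
$m+\one_A+N$. Define $\mu_x(z)=\PP(G_x,\ \Theta_x(m+N)=z)$, and let $\mu$ be the
average of $\mu_x$ over $x\in\mathcal V$. We compare $\mu$ with $Q$.

Suppose that $\mu_x(z)>0$, and write $b=z-m-\one_A$ and
$e=\one_A-\one_{R_x(z)}$. The only value of $N$ that produces $z$ is $b+e$, and
the support of $e$ is its set of stray species. Thus $\mu_x(z)=F(b+e)$ and
$Q(z)=F(b)$. The latter is positive, since stray species have $N_i\ge1$. A stray
species contributes the factor $(N_i+1)/t$ or $t/N_i$ to $\mu_x(z)/Q(z)$. Both
are at most $\exp(2(|N_i-t|+1)/t)$. By \eqref{eq:good}, $\mu_x\le t^{1/4}Q$, and
so
\[
 \sum_z\mu_x(z)^2/Q(z)\le t^{1/4}.
\]

Suppose also that $\mu_{x'}(z)>0$ for some $x'\ne x$, and put
$e'=\one_A-\one_{R_{x'}(z)}$. The entries $e_i$ and $e_i'$ cannot have opposite
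signs. The ratio
\[
 \frac{f_t(b_i+e_i)f_t(b_i+e_i')}{f_t(b_i)f_t(b_i+e_i+e_i')}
\]
equals one if either entry is zero. Otherwise it equals
$(N_i+1)/N_i\le1+2/t$, where $N_i=b_i+e_i$. Therefore
\[
 \mu_x(z)\mu_{x'}(z)/Q(z)\le\exp(2t^{-1/4})\,F(b+e+e').
\]
By \eqref{eq:inj}, different $z$ give different vectors $b+e+e'$. The sum of the
left side over $z$ is thus at most $\exp(2t^{-1/4})$.

The mass of $\mu$ is at least $1-\eta$. Cauchy--Schwarz now gives
\[
 \|\mu-Q\|_1^2\le\sum_z\frac{(\mu(z)-Q(z))^2}{Q(z)}
 \le\frac{t^{1/4}}{|\mathcal V|}+\exp(2t^{-1/4})-1+2\eta\le Ct^{-1/4}+2\eta.
\]
Each $\Theta_x$ preserves the word. Hence the image of $\mu$ under $w$ is
dominated by $K_t(m)$ and has lost mass at most $\eta$. The image of $Q$ is
$K_t(m+\one_A)$, and the lemma follows.
\end{proof}

\subsection{Counting stray species}

Fix $\theta\in\{0,\dots,q-1\}$. We use species of three types:
\[
 \text{\emph{left}: }m_i=0,\qquad
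 \text{\emph{right}: }m_i=i-1-\theta,\qquad
 \text{\emph{probe}: }m_i=i-1-\lambda_i.
\]
The integers $\lambda_i$ will be chosen later. Let $A$ be the set of right
species, and put $a_i=|A\cap\{1,\dots,i-1\}|$. At time $t$, call a probe $i$
\emph{late} if $i>\sqrt t$.

\begin{lemma}\label{lem:stray}
There is $t_*(q)$ such that, for every vector $m$ of this form, every
$t\ge t_*(q)$ and every $x\in\mathcal V$,
\[
 \PP(G_x^c)\le\frac C{\log t}+\PP\bigl(N_i(t)>\lambda_i-a_i\text{ for some late probe }i\bigr).
\]
\end{lemma}

\begin{proof}
Let $\xi\sim\Pois(t)$. Take $t_*$ so large that $q\le\sqrt t$ and that
$\PP(\xi\le t)$ and $\PP(\xi>t+2\sqrt t)$ are both at least $1/50$. This is
possible by the central limit theorem. Let $\alpha_i$ and $\beta_i$ count the
species less than $i$ on the left and on the right of vacancy $x$. They are
functions of $N_1,\dots,N_{i-1}$, and $\alpha_i+\beta_i=i-1$. Particle $i$ is
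inserted to the left of the vacancy exactly when $m_i+N_i\le x+\alpha_i$.

A left species is stray when $N_i>x+\alpha_i$. For each $j\ge0$, at most one
species has $\alpha_i=j$ and is inserted to the left of the vacancy. By
independence,
\[
 \sum_{i\text{ left}}\PP(\alpha_i=j)\,\PP(\xi\le x+j)\le1,
 \qquad\text{so}\qquad\sum_{i\text{ left}}\PP(\alpha_i=j)\le50.
\]
For any function $g\ge0$, the expected sum of $g(N_i)$ over stray left species is
therefore at most
\[
 50\sum_{j\ge0}\E[g(\xi);\xi>x+j]=50\,\E[g(\xi)(\xi-x)_+].
\]
A right species is stray when $N_i\le x+\theta-\beta_i$. At most one species has
$\beta_i=j$ and is inserted to the right of the vacancy, and
$\PP(\xi>x+\theta-j)\ge1/50$. The same argument gives the bound
$50\,\E[g(\xi)(x+\theta+1-\xi)_+]$ for stray right species. The probes that are
not late contribute at most $\sqrt t\,\E g(\xi)$. If $\mathcal S'$ is the set of
stray species other than late probes, we obtain
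\[
 \E\sum_{i\in\mathcal S'}g(N_i)\le51\,\E\bigl[g(\xi)(|\xi-t|+2\sqrt t)\bigr].
\]
For $g(k)=1$, $g(k)=\one\{k<t/2\}$ and $g(k)=|k-t|+1$, the right side is
$O(\sqrt t)$, $O(1/t)$ and $O(t)$, respectively. The second estimate uses the
fourth central moment of $\xi$. By Markov's inequality, $\mathcal S'$ satisfies
\eqref{eq:good} outside an event of probability $C/\log t$.

Suppose that $\mathcal S'$ satisfies \eqref{eq:good} but $G_x$ fails. Then some
late probe is stray; let $i$ be the weakest one. Every weaker species on the right
of the vacancy lies in $A$ or in $\mathcal S'$, so
$\beta_i\le a_i+t^{3/4}\le a_i+x$. Since $i$ was inserted on the right,
$N_i>\lambda_i+x-\beta_i\ge\lambda_i-a_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consecutive}}

\begin{proof}
Fix a small $\delta>0$ and a large $s_*\ge t_*(q)$, to be specified at the end.
We assign types to the species in increasing order. The types and the numbers
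$\lambda_i$ will not depend on $\theta$. The resulting vectors $m^\theta$ then
satisfy $m^{\theta-1}=m^\theta+\one_A$.

\emph{Construction.} Begin with $n_0=q-1$ left species and put $t_0=0$. At stage
$j\le\kappa$, suppose that $n_{j-1}$ species have been defined. Choose
$s_j>\max(s_*,n_{j-1}^2,t_{j-1})$, put $t_j=s_j+\varepsilon$, and let
$\xi\sim\Pois(t_j)$.
\begin{enumerate}
\item By Lemma~\ref{lem:max}, choose $\ell\ge q$ and $k$ such that
$\PP(M_k(t_j)=\ell)\ge1-\delta$ and
\begin{equation}\label{eq:low}
 n_{j-1}\PP(\xi>\ell-q)+\sum_{i\ge1}\PP(\xi-i+1>\ell-q)\le\delta.
\end{equation}
Append $k$ right species. Let $a$ be the total number of right species so far.
\item By Lemma~\ref{lem:max} with $D=\ell+a$, choose $\ell'\ge\ell$ and $k'$ such
that
\begin{equation}\label{eq:probe}
 \PP(M_{k'}(t_j)=\ell')\ge1-\delta,\qquad
 \PP(M_{k'}(s_j)\ge\ell'-\ell-a)\le\delta.
\end{equation}
Append $\ell'$ left species.
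\item For $u=q-1,q-2,\dots,1$ in turn, append a group $B_{j,u}$ of $k'$ probes
with $\lambda_i=\ell'-\ell+u$.
\end{enumerate}
Let $n=n_\kappa$. Every right species has $i\ge q$, and every probe has
$1\le\lambda_i\le\ell'\le i-1$. Thus $0\le m_i^\theta\le i-1$. By
Lemma~\ref{lem:insert}(a), the $q$ distinct vectors $m^\theta$ describe $q$
distinct words on $0,\dots,n-1$. We take $\theta$ uniform.

\emph{The times $t_j$.} Outside an event of probability $(q+1)\delta$, the heights
at time $t_j$ are as follows. The species of earlier stages and the left species
of stage $j$ have height at most $\ell-q$, by \eqref{eq:low}. The largest height
of a right species of stage $j$ is $\ell-\theta$. The largest height in $B_{j,u}$
is $\ell-u$.

Delete from $W_{t_j}$ all species stronger than those of $B_{j,u}$. By
Lemma~\ref{lem:insert}(c), the last remaining letter belongs to $B_{j,u}$ exactly
when $\ell-u\ge\ell-\theta$. The number of $u$ for which this happens is
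$\theta$. Hence $\theta$ can be read from $W_{t_j}$ with error probability at most
$(q+1)\delta$.

\emph{The times $s_j$.} Since $n_{j-1}\le\sqrt{s_j}$, every late probe at time
$s_j$ belongs to a stage $j'\ge j$. For such a probe,
$N_i(s_j)\le N_i(s_{j'})$ and $\lambda_i-a_i>\ell'-\ell-a$, with the parameters of
stage $j'$. By \eqref{eq:probe}, the last probability in Lemma~\ref{lem:stray} is
at most $\kappa q\delta$. Lemmas~\ref{lem:vacancy} and~\ref{lem:stray} give
\[
 \|K_{s_j}(m^\theta)-K_{s_j}(m^{\theta-1})\|_{\TV}
 \le C\bigl((\log s_*)^{-1/2}+\sqrt{\kappa q\delta}\bigr)\qquad(1\le\theta<q).
\]
Every row is within $q$ times this distance of the row $\theta=0$.

The two error bounds involve only $q,\kappa,\delta$ and $s_*$. Choose $\delta$
small and $s_*$ large, and apply Lemma~\ref{lem:info}(a). At time $t_j$ compare
with the output $\theta$, and at time $s_j$ with an output independent of
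$\theta$.
\end{proof}

\begin{remark}
The information is continuous in the prior and in time. The conclusion therefore
persists, with a slightly larger $\varepsilon$, for a prior of full support on
all $n!$ words. It also follows that any finite sequence of values in
$(0,\log q)$ is attained, in the given order, by some ordering information curve
with $q$ equiprobable words on consecutive sites.
\end{remark}

\section{A fixed number of particles}\label{sec:fixed}

Let $\Lambda_n$ be the supremum of $I(t)/I(s)$ over $0<s<t$, over all initial
sites for $n$ particles, and over all pairs of distinct equiprobable words. By
continuity $\Lambda_n\ge1$, and $\Lambda_2=1$ by \cite[Proposition~5.3]{Lee}.

\begin{theorem}[Growth of information for fixed $n$]\label{thm:fixed}
For every $n\ge100$ we have $\Lambda_n>1$. For every $n\ge2$,
\[
 \frac{cn}{\log n}\le\Lambda_n\le Cn^3.
\]
\end{theorem}

The example has $n=2k$ particles on the sites $0,\dots,k-1$ and
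$L,\dots,L+k-1$, where $k\ge2$ and $L$ is large. Its two words are
\begin{equation}\label{eq:words}
 (2,\dots,k,1,\ \ k+1,\dots,2k)\qquad\text{and}\qquad
 (1,\dots,k,\ \ k+2,\dots,2k,k+1).
\end{equation}
Put $A=\{1,\dots,k\}$ and $B=\{k+1,\dots,2k\}$. The compressed coordinates
$m^0,m^1$ of the two words differ by
\[
 \Delta=m^1-m^0=\one_{A\setminus\{1\}}-\one_{B\setminus\{k+1\}}.
\]
Let $G$ be a standard Gaussian vector in $\mathbb R^n$. For $u>0$, let $\Pi$ list
the indices in increasing order of the coordinates of $G+\sqrt2\,u\one_B$, and set
\[
 J(u)=\E\bigl[\E(\Delta\cdot G\mid\Pi)^2\bigr].
\]
We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density,
distribution function and upper tail.

\begin{lemma}\label{lem:gauss}
For the words \eqref{eq:words} and fixed $u>0$,
\begin{equation}\label{eq:limit}
 \lim_{L\to\infty}4L^2\,I\bigl(L^2/(2u^2)\bigr)=u^2J(u).
\end{equation}
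Moreover,
\begin{equation}\label{eq:J}
 \frac{2(k-1)^2}k\,\frac{\phi(u)^2}{\Phi(u)\bar\Phi(u)}
 \le J(u)\le2+4k^2\phi(u)\Bigl(\frac ku+u\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The limit.} We adapt the proof of \cite[Theorem~4.1]{Lee} to a growing gap.
Put $t=L^2/(2u^2)$, $N=N(t)$, $V_i=(N_i-t)/\sqrt t$ and $m=m^0\wedge m^1$. The
vector $d^\theta=m^\theta-m$ has entries in $\{0,1\}$. The likelihood ratio of
$d^\theta+N$ with respect to $N$ is $\prod_i(1+d_i^\theta V_i/\sqrt t)$. Hence
\[
 K_t(m^\theta)(\pi)=\PP(w(m+N)=\pi)+t^{-1/2}\,\E[d^\theta\cdot V;\,w(m+N)=\pi]+O_k(t^{-1}).
\]
Physical and compressed coordinates differ by less than $n$, and
$m/\sqrt t\to\sqrt2\,u\one_B$. Thus $(V,w(m+N))$ converges in law to $(G,\Pi)$,
and $V$ is bounded in $L^2$. Both rows converge to $\PP(\Pi=\pi)>0$, and
$\sqrt t$ times their difference converges to $\E[\Delta\cdot G;\Pi=\pi]$.
Expanding relative entropy to second order gives $tI(t)\to J(u)/8$, which is
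\eqref{eq:limit}.

\emph{Lower bound.} For $a\in A$ and $b\in B$ put $\xi_{ab}=(G_a-G_b)/\sqrt2$. The
fraction $U$ of the $k^2$ pairs with $\xi_{ab}>u$ is a function of $\Pi$. Split
these pairs into $k$ perfect matchings. Within a matching the indicators are
independent, so $\Var U\le\Phi(u)\bar\Phi(u)/k$. Since
\[
 \E[G_a;\xi_{ab}>u]=-\E[G_b;\xi_{ab}>u]=\phi(u)/\sqrt2,
\]
we have $\Cov(\Delta\cdot G,U)=\sqrt2\,\phi(u)(k-1)/k$. Cauchy--Schwarz gives
$J(u)\ge\Cov(\Delta\cdot G,U)^2/\Var U$.

\emph{Upper bound.} Let $\bar G_A$ and $\bar G_B$ be the block means, and let
$\mathcal H$ be generated by the deviations of the coordinates from their block
means. Write $\Delta\cdot G=X+Y$ with
\[
 X=(k-1)(\bar G_A-\bar G_B),\qquad Y=(\bar G_A-G_1)-(\bar G_B-G_{k+1}).
\]
Then $Y$ is $\mathcal H$-measurable, $X$ is independent of $\mathcal H$,
$\E Y^2\le2$ and $\E X^2\le2k$. The event $\{U>0\}$ has the form $\{X>\tau\}$ with
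$\tau$ measurable with respect to $\mathcal H$. On its complement, $\mathcal H$
alone determines $\Pi$. Therefore $\Pi$ is measurable with respect to
$\mathcal G=\sigma(\mathcal H,\max(X,\tau))$, and
$J(u)\le2+\E[\E(X\mid\mathcal G)^2]$.

Given $\mathcal H$, the threshold $\tau$ is fixed and the second moment of
$\E(X\mid\mathcal G)$ is
\[
 \E[X^2;X>\tau]+\frac{\E[X;X>\tau]^2}{\PP(X\le\tau)}\le2\,\E[X^2;X>\tau].
\]
For $\tau\ge0$ this inequality follows from Cauchy--Schwarz. For $\tau<0$ it holds
because the left side is at most $\E X^2$. The correlation of $X$ and $\xi_{ab}$
is $k^{-1/2}$, so
\[
 \E[X^2;\xi_{ab}>u]=\bigl(\bar\Phi(u)+u\phi(u)/k\bigr)\E X^2.
\]
A union bound over the $k^2$ pairs and $\bar\Phi(u)\le\phi(u)/u$ finish the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Lower bounds.} Add a strongest particle at a distant site on the right. As
its distance tends to infinity, it is the last letter at both times with
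probability tending to one. By Lemma~\ref{lem:info}(a),
$\Lambda_{n+1}\ge\Lambda_n$.

Since $\phi(3/2)>0.1295$ and $\bar\Phi(3/2)<0.0669$, the lower bound in
\eqref{eq:J} gives
\[
 (3/2)^2J(3/2)\ge1.2\,(k-1)^2/k.
\]
For $k=50$ this exceeds $57.6$. Since $\phi(5)<1.5\cdot10^{-6}$, the upper bound
gives $5^2J(5)\le25\cdot2.225<55.7$. By \eqref{eq:limit}, for $n=100$ and all
large $L$,
\[
 I(L^2/50)<I(2L^2/9).
\]
For general $k$, take $u^2=6\log k$ in the upper bound. Then $u>3/2$ and
$u^2J(u)\le C\log k$, so $\Lambda_{2k}\ge ck/\log k$.

\emph{Upper bound.} Let $r,r'$ be two distinct configurations on the same sites,
and put $h=\|T(r')-T(r)\|_\infty$. For $t>s$, Lemma~\ref{lem:info}(b) gives
$I(t)\le\min(1,nh^2/s)$. If $s\le n^2$ or $h\le10n$, then \eqref{eq:floorI} yields
$I(t)\le Cn^3I(s)$.

Suppose that $s>n^2$ and $h>10n$. After exchanging $r$ and $r'$ if necessary,
some species $a$ has $r_a'-r_a>h-n$. The two configurations have equally many
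particles at sites $\le r_a$, so some species $b$ has $r_b'\le r_a<r_b$. Put
$D=N_b(s)-N_a(s)$. The displacement of each particle differs from its Poisson
count by less than $n$. Starting from $r$, species $a$ precedes $b$ at time $s$
whenever $D\ge2n$. Starting from $r'$, species $b$ precedes $a$ whenever
$D\le h-3n$. The distance between the two rows is therefore at least
$\PP(2n\le D\le h-3n)$.

By the local central limit theorem, $\PP(D=j)\ge c/\sqrt s$ for all $s\ge1$ and
all integers $|j|\le7\sqrt s$. The interval $[2n,h-3n]$ contains at least
$\min(h/2,5\sqrt s)$ such integers. Pinsker's inequality gives
$I(s)\ge c\min(1,h^2/s)$, and in this case $I(t)\le CnI(s)$.
\end{proof}

\section{Summary and open problems}\label{sec:discussion}

For distinct species on fixed sites, ordering information need not decrease once
$n\ge100$ (Theorem~\ref{thm:fixed}). When $n$ and the prior may be chosen freely,
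it can disappear and return almost entirely, repeatedly and on consecutive sites
(Theorem~\ref{thm:consecutive}). For two equiprobable words it never falls below
$c/(1+s)$ at time $s$, and for $s\ge1$ an almost complete revival can start from
that order (Theorems~\ref{thm:floor} and~\ref{thm:sharp}).

\paragraph{Few particles.}
The number $100$ comes from the simple estimates \eqref{eq:J} and has not been
optimized. We do not decide the cases $3\le n\le99$. In particular, our results
are compatible with the computations of \cite{Lee} for three particles.

\paragraph{The uniform prior.}
Our examples use priors concentrated on a few words. Is $I$ nonincreasing when
$W_0$ is uniform on all $n!$ words?

\paragraph{Sharp constants and exponents.}
Do two adjacent particles minimize the distance in \eqref{eq:floorTV} exactly, at
every time? What is the order of growth of $\Lambda_n$? By
Lemma~\ref{lem:info}(b), a lower bound
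$c\min(1,\|m'-m\|_\infty/\sqrt t)$ on the distance between rows, for distinct
words on the same sites, would give $\Lambda_n\le Cn$. We have not proved such a
bound.

\begin{thebibliography}{99}\small

\bibitem{Lee}
E. Lee, Ordering information in multispecies long-range swap processes,
arXiv:2611.32766 (2026).

\bibitem{LeeModel}
E. Lee, Multispecies totally asymmetric simple exclusion process with long-range
swap (2026).

\bibitem{BLP}
H.-P. Breuer, E.-M. Laine and J. Piilo, Measure for the degree of non-Markovian
behavior of quantum processes in open systems, \emph{Phys. Rev. Lett.}
\textbf{103} (2009), 210401.

\bibitem{Buscemi}
F. Buscemi, R. Gangwar, K. Goswami, H. Badhani, T. Pandit, B. Mohan, S. Das and
M. N. Bera, Causal and non-causal revivals of information: a new regime of
non-Markovianity in quantum stochastic processes, arXiv:2405.05326 (2024).

\bibitem{AF}
I. Alsolami and T. Fukai, An inherent trade-off in noisy neural communication
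with rank-order coding, arXiv:2308.07034 (2023).

\bibitem{Anderson}
C. W. Anderson, Extreme value theory for a class of discrete distributions with
applications to some stochastic processes, \emph{J. Appl. Probab.} \textbf{7}
(1970), 99--113.

\bibitem{KL}
B. Klartag and J. Lehec, Poisson processes and a log-concave Bernstein theorem,
\emph{Studia Math.} \textbf{247} (2019), 85--107; arXiv:1802.04176.

\bibitem{BH}
S. G. Bobkov and C. Houdr\'e, Isoperimetric constants for product probability
measures, \emph{Ann. Probab.} \textbf{25} (1997), 184--205.

\bibitem{MW}
H. B. Mann and D. R. Whitney, On a test of whether one of two random variables
is stochastically larger than the other, \emph{Ann. Math. Statist.} \textbf{18}
(1947), 50--60.

\bibitem{HKS}
D. Halikias, B. Klartag and B. A. Slomka, Discrete variants of Brunn--Minkowski
type inequalities, \emph{Ann. Fac. Sci. Toulouse Math.} (6) \textbf{30} (2021),
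267--279.

\end{thebibliography}

\end{document}
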